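\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newcommand{\Id}{\textnormal{Id}}
\newcommand{\disc}{\textnormal{disc}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Cancellation Proof of the Output-Side Domain Adaptation Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a predictor is moved to a new domain, the only data available from that domain may be outputs whose inputs are never seen. Galanti and Wolf bounded the target risk in this setting by a discrepancy and six risk terms. We give a simpler proof of their bound. The best target classifier takes nearly the same value on the features of an input and on the features decoded from its output. Canceling that classifier and applying the learned one gives the result. For metric losses, the constants obtained are the best possible. As a consequence, no derivation from the triangle, Lipschitz and discrepancy inequalities has fewer steps.
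\end{abstract}

\section{Introduction}

In unsupervised domain adaptation~\cite{bendavid,mansour}, a learner holds labeled examples from a source domain and must predict well on a target domain, of which it sees only inputs. In Output-Side Domain Adaptation (ODA), introduced by Galanti and Wolf~\cite{gw}, it sees only outputs of the target domain. It therefore learns, along with a feature map and a classifier, a decoder that sends outputs back to features. The main theorem of~\cite{gw}, Thm.~3 there, bounds the target risk of such a learner.

The proof in~\cite{gw} is the only one we know of. Most of it is spent on showing that an ideal decoder, chosen to invert the best target classifier, also inverts the learned classifier. We show that this comparison can be avoided. Each target input has two feature vectors, one computed from the input and one decoded from its output. The best target classifier sends both close to the true output. Since this classifier is approximately injective, the two vectors are close, and the learned classifier does about as well on the first as on the second.

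The tools are not new. Discrepancy, and the way we use it, come from Mansour, Mohri and Rostamizadeh~\cite[proof of Thm.~8]{mansour}. The bound, and the use of Lipschitz approximate inverses to prove it, come from~\cite{gw}. The cancellation is a quantitative form of the textbook fact that a map with a left inverse is injective. Our contribution is the shorter argument, which is given in full in Sec.~\ref{sec:bound}. In addition, Sec.~\ref{sec:tight} shows that it cannot be shortened further with these tools. The other settings studied in~\cite{gw} are not treated here.

\section{Preliminaries}

We follow the notation of~\cite{gw}. There are an input space $\mathcal X$, a feature space $\mathcal F$ and an output space $\mathcal Y$. A hypothesis $h=g\circ f\in\mathcal H=\mathcal H_2\circ\mathcal H_1$ consists of a feature map $f:\mathcal X\to\mathcal F$ from $\mathcal H_1$ and a classifier $g:\mathcal F\to\mathcal Y$ from $\mathcal H_2$. The source domain $(D_S,y_S)$ and the target domain $(D_T,y_T)$ each pair a distribution on $\mathcal X$ with a function $\mathcal X\to\mathcal Y$. We often abbreviate a composition $p\circ q$ to $pq$, and we write $r\circ D$ for the law of $r(x)$ when $x\sim D$.

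A nonnegative loss $\ell$ compares pairs of outputs, and also pairs of features. The {\em risk} is $R_D[p,q]=\mathbb E_{x\sim D}[\ell(p(x),q(x))]$, so that
\begin{equation}\label{eq:change}
R_{r\circ D}[p,q]=R_D[pr,qr].
\end{equation}
As in~\cite{gw}, the expectations and minimizers that appear are taken to exist.

\begin{definition}[Discrepancy distance~\cite{mansour}]
For distributions $D,D'$ on $\mathcal F$,
\[
\disc_{\mathcal H_2}(D,D')=\sup_{c,c'\in\mathcal H_2}\big|R_D[c,c']-R_{D'}[c,c']\big|.
\]
\end{definition}

\section{Output-side domain adaptation}

The ODA learner observes labeled source samples and samples from $D^y_T:=y_T\circ D_T$. Besides $f$ and $g$, it selects a decoder $\hat g:\mathcal Y\to\mathcal F$ from a class $\mathcal H'_2$.

\paragraph{Assumptions} There are two, with constants that we may take to satisfy $L,K\ge1$.

\begin{assumption}[Universal Lipschitzness]\label{a:lip}
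Every $c\in\mathcal H_2\cup\mathcal H'_2$ satisfies $\ell(c(a),c(b))\le L\,\ell(a,b)$ for all $a,b$ in its domain.
\end{assumption}

\begin{assumption}[Factor triangle inequality]\label{a:tri}
The loss is symmetric, and $\ell(a,c)\le K[\ell(a,b)+\ell(b,c)]$ for any three outputs or any three features $a,b,c$.
\end{assumption}

Symmetry and the triangle inequality for features are both used tacitly in the proof in~\cite{gw}. We show at the end of Sec.~\ref{sec:bound} that the bound is false without the first and remains true without the second.

Taking expectations in the two assumptions, and using the definition of discrepancy, we have
\begin{align}
R_D[p,r]&\le K\big(R_D[p,q]+R_D[q,r]\big),\tag{T}\\
R_D[cp,cq]&\le L\,R_D[p,q] &&(c\in\mathcal H_2\cup\mathcal H'_2),\tag{L}\\
R_{D'}[c,c']&\le R_D[c,c']+\disc_{\mathcal H_2}(D,D') &&(c,c'\in\mathcal H_2).\tag{D}
\end{align}

\subsection{Generalization bounds}\label{sec:bound}

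The sign $\lesssim$ denotes an inequality up to a factor that depends only on $K$ and $L$.

\begin{theorem}[{\cite[Thm.~3]{gw}}]\label{thm:main}
Under Assumptions~\ref{a:lip} and~\ref{a:tri}, every $h=g\circ f\in\mathcal H$ and $\hat g\in\mathcal H'_2$ satisfy
\begin{equation}\label{eq:main}
\begin{aligned}
R_{D_T}[h,y_T]\lesssim{}& R_{D_S}[h,h^*_S]+R_{D_S}[h^*_S,h^*_T]+R_{D_T}[h^*_T,y_T]\\
&+R_{\hat g\circ D^y_T}[\hat g_T\circ g^*_T,\Id]+R_{f\circ D_T}[\hat g_T\circ g^*_T,\Id]\\
&+R_{D^y_T}[g\circ\hat g,\Id]+\disc_{\mathcal H_2}(f\circ D_S,\hat g\circ D^y_T).
\end{aligned}
\end{equation}
Here, $h^*_S=g^*_S\circ f$ and $h^*_T=g^*_T\circ f$ minimize $R_{D_S}[\,\cdot\,,y_S]$ and $R_{D_T}[\,\cdot\,,y_T]$ over $\mathcal H_2\circ f$, and $\hat g_T\in\mathcal H'_2$ minimizes the sum of the fourth and fifth terms.
\end{theorem}

\begin{proof}
Let $\eps$ be the right-hand side, and write $p\approx q$ for $R_{D_T}[p,q]\lesssim\eps$. By symmetry, (T) and (L), we may reverse such relations, chain them, and apply $g$ or $\hat g_T$ to both sides.

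Let $z:=\hat g\circ y_T$ be the decoded features. By Eq.~\ref{eq:change}, the third to sixth terms of $\eps$ say that
\[
g^*_Tf\approx y_T,\qquad \hat g_Tg^*_Tz\approx z,\qquad \hat g_Tg^*_Tf\approx f,\qquad gz\approx y_T.
\]
The other three terms give $gz\approx g^*_Tz$, since by (D) and then (T),
\[
R_{D_T}[gz,g^*_Tz]\le R_{D_S}[h,h^*_T]+\disc_{\mathcal H_2}(f\circ D_S,z\circ D_T)\lesssim\eps.
\]
Therefore,
\begin{align}
&g^*_Tf\approx y_T\approx gz\approx g^*_Tz,\label{eq:one}\\
&f\approx\hat g_Tg^*_Tf\approx\hat g_Tg^*_Tz\approx z &&\text{(applying $\hat g_T$ to the ends of Eq.~\ref{eq:one})},\label{eq:two}\\
&h=gf\approx gz\approx y_T &&\text{(applying $g$ to the ends of Eq.~\ref{eq:two})}.\label{eq:three}
\end{align}
The last line is the claim.
\end{proof}

For comparison, the proof in~\cite{gw} is built around $\hat g_T\circ y_T$ instead of $\hat g\circ y_T$. It needs four auxiliary estimates on the ideal decoder: that $\hat g_T$ is nearly a left inverse of $g$, that it is close to $\hat g$, that it is nearly a right inverse of $g$, and that $\hat g_T\circ y_T$ is close to $f$. None of them occurs above, where $\hat g_T$ serves only to cancel $g^*_T$. The five Lipschitz estimates of~\cite{gw} become two, one for each function class. The intermediate result, Eq.~\ref{eq:two}, also explains the bound: the learned decoder recovers the features of the unseen target inputs from their outputs.

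\paragraph{Constants} Denote the terms of Eq.~\ref{eq:main}, in order, by $\eps_1,\dots,\eps_7$. With their constants written out, Eqs.~\ref{eq:one}--\ref{eq:three} read
\begin{align*}
R_{D_T}[g^*_Tf,g^*_Tz]&\le K^2(\eps_3+\eps_6)+K\big(K(\eps_1+\eps_2)+\eps_7\big),\\
R_{D_T}[f,z]&\le K^2\big(\eps_5+L\,R_{D_T}[g^*_Tf,g^*_Tz]+\eps_4\big),\\
R_{D_T}[h,y_T]&\le K\big(L\,R_{D_T}[f,z]+\eps_6\big).
\end{align*}
Hence,
\begin{equation}\label{eq:explicit}
R_{D_T}[h,y_T]\le K^5L^2(\eps_1+\eps_2+\eps_3+\eps_6+\eps_7)+K^3L(\eps_4+\eps_5)+K\eps_6.
\end{equation}

\paragraph{The conditions on the loss} Thm.~\ref{thm:main} remains true if Assumption~\ref{a:tri} is granted only for outputs. In that case, apply $g$ to each of the three relations in Eq.~\ref{eq:two} before reversing or chaining them. This gives $gf\approx gz$ with all reversing and chaining done in $\mathcal Y$.

Symmetry is used in~\cite{gw}, for instance, to bound $R_{D_T}[f,\hat g_Ty_T]$ through $R_{D_T}[\hat g_Th^*_T,f]$, and it cannot be omitted. Take $\mathcal X=\mathcal F=\mathcal Y=\{0,1\}$ and $\ell(a,b)=\max(a-b,0)$. Let $\mathcal H_1=\{\Id\}$, $\mathcal H_2=\{\Id,0\}$, $\mathcal H'_2=\{0\}$ and $y_S=y_T=0$, with point masses $D_S=\delta_0$ and $D_T=\delta_1$. Every assumption except symmetry holds with $K=L=1$, and $g^*_T=0$. For $g=\Id$, all seven terms vanish, while $R_{D_T}[h,y_T]=1$.

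\subsection{Tightness}\label{sec:tight}

This section is not needed for Thm.~\ref{thm:main}. It shows that for $K=1$ every coefficient of Eq.~\ref{eq:explicit} is optimal, and deduces a lower bound on the number of steps.

\begin{theorem}\label{thm:tight}
Fix $L\ge1$. Suppose that $R_{D_T}[h,y_T]\le\sum_{i=1}^7c_i\eps_i$ whenever Assumptions~\ref{a:lip} and~\ref{a:tri} hold with this $L$ and with $K=1$. Then
\[
c_1,c_2,c_3,c_7\ge L^2,\qquad c_4,c_5\ge L,\qquad c_6\ge L^2+1.
\]
\end{theorem}

\begin{proof}
Take $\mathcal X=\mathcal F=\mathcal Y=\mathbb R$, the absolute loss and $f=\Id$. Given $\alpha,\beta,\gamma,\sigma,\tau>0$, put $u=\sigma+\tau+L(\alpha+\beta+\gamma)$, $D_T=\delta_u$ and $y_T\equiv-\beta$. Let $\mathcal H_2=\{g,p\}$ and $\mathcal H'_2=\{\hat g,q\}$, where
\[
g(x)=Lx,\qquad p(x)=\gamma-\frac{\alpha+\beta+\gamma}{u}\,x,\qquad \hat g(x)=0,\qquad q(x)=\sigma+L(\gamma-x).
\]
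All four maps are $L$-Lipschitz. The target risks of $p$ and $g$ are $\alpha$ and $Lu+\beta>\alpha$, so $g^*_T=p$. Since $q(p(0))=\sigma$ and $q(p(u))=u-\tau$, the objective defining $\hat g_T$ equals $\sigma+\tau$ at $q$. It equals $u>\sigma+\tau$ at $\hat g$, so $\hat g_T=q$. Thus $(\eps_3,\eps_4,\eps_5,\eps_6)=(\alpha,\sigma,\tau,\beta)$.

Let $w$ be the point where the lines $g$ and $p$ cross. The source domains $(\delta_0,p)$, $(\delta_0,g)$ and $(\delta_w,g)$ give $(\eps_1,\eps_2,\eps_7)=(\gamma,0,0)$, $(0,\gamma,0)$ and $(0,0,\gamma)$, respectively. Therefore, for each $j\in\{1,2,7\}$,
\[
L^2(\alpha+\beta+\gamma)+L(\sigma+\tau)+\beta=R_{D_T}[h,y_T]\le c_j\gamma+c_3\alpha+c_4\sigma+c_5\tau+c_6\beta.
\]
Each claimed inequality follows by letting four of the five parameters tend to zero.
\end{proof}

By a {\em derivation} we mean a finite list of upper bounds on risks, valid in every setting of Thm.~\ref{thm:main}, that ends with a bound on $R_{D_T}[h,y_T]$. It starts from the six risks $\eps_1,\dots,\eps_6$, each bounded by itself. Every further entry is a {\em step}, obtained from earlier entries by one use of (T), of (L), or of (D) for the two distributions in $\eps_7$. Entries may be reused, and symmetry and Eq.~\ref{eq:change} are free. The proof in~\cite{gw} is a derivation with twelve steps. The proof above has nine: six uses of (T), two of (L) and one of (D).

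\begin{corollary}
Every derivation uses (T) at least six times, (L) at least twice and (D) at least once.
\end{corollary}

\begin{proof}
Delete the steps on which the last entry does not depend, and set $K=1$. The final bound is $\sum_ic_i\eps_i$, where each $c_i$ is a polynomial in $L$ whose degree is at most the number of uses of (L). By Thm.~\ref{thm:tight}, $c_1\ge L^2$ for all $L\ge1$, so (L) is used at least twice. Since $c_7>0$, (D) is used.

Suppose that there are $t$ uses of (T) and $s$ other steps. Joining each step to its premises gives a multigraph with $6+t+s$ vertices and $2t+s$ edges. It is connected, because $c_1,\dots,c_6>0$. If it were a tree, $\eps_6$ would reach the last entry along a single path, and $c_6$ would equal $1$ at $L=1$. Thm.~\ref{thm:tight} gives $c_6\ge2$. Hence $2t+s\ge6+t+s$, that is, $t\ge6$.
\end{proof}

\section{Conclusion}

The ODA bound of Galanti and Wolf follows from one cancellation. The best target classifier nearly agrees on the computed and the decoded features, so these features nearly agree. This argument proves the full bound, gives optimal constants for metric losses, and has the fewest steps of any derivation from the three underlying inequalities.

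\begin{thebibliography}{9}

\bibitem{bendavid}
S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira, and J.~Wortman Vaughan.
\newblock A theory of learning from different domains.
\newblock {\em Machine Learning}, 79(1--2):151--175, 2010.

\bibitem{gw}
T.~Galanti and L.~Wolf.
\newblock A theory of output-side unsupervised domain adaptation.
\newblock arXiv:1703.01606, 2017.

\bibitem{mansour}
Y.~Mansour, M.~Mohri, and A.~Rostamizadeh.
\newblock Domain adaptation: Learning bounds and algorithms.
\newblock In {\em COLT}, 2009. arXiv:0902.3430.

\end{thebibliography}
\end{document}
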